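# Optimal Piecewise Linear Interpolations of Bounded Variable Products: The Worst-Case Gap to the Area Bound Is Θ(log\*(1/ε))

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the least number $N(\varepsilon)$ of triangles in a face-to-face triangulation of the unit square on which the piecewise linear interpolation of $xy$ has maximum error at most $\varepsilon$. An area argument gives $N(\varepsilon)\ge 1/(2\sqrt5\,\varepsilon)$, and the crossing swords scheme of Bärmann, Burlacu, Hager and Kutzer comes within an asymptotic factor $\sqrt5/2$ of this bound. We prove that the difference between $N(\varepsilon)$ and the area bound is unbounded and that its worst-case order is exactly the iterated logarithm $\log^*(1/\varepsilon)$. The lower bound holds for $\varepsilon=1/(16m)$ with $m$ in a set of integers of density one, and for $\varepsilon=\varphi^{-n}$ with $n$ large, where $\varphi$ is the golden ratio. The matching construction works for all $\varepsilon\le1/8$ and has approximation ratio $1+O(\varepsilon\log^*(1/\varepsilon))$. In particular, the conjectured optimality of crossing swords fails.

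**Keywords** Piecewise linear interpolation · Triangulations · Lower bounds · Approximation algorithm

**Mathematics Subject Classification** 41A05 · 52C20 · 90C20 · 90C59

## 1 Introduction

Every triangulation of an axis-parallel box determines a piecewise linear (pwl.) function that agrees with $F(x,y)=xy$ at its nodes. We ask how many triangles are needed to keep the maximum deviation from $F$ within a tolerance $\varepsilon$. By scaling, it suffices to treat the unit box, for which we denote the minimum by $N(\varepsilon)$. No triangle of area greater than $2\sqrt5\,\varepsilon$ meets the tolerance [10], so

$$\operatorname{gap}(\varepsilon):=N(\varepsilon)-\frac1{2\sqrt5\,\varepsilon}\ \ge\ 0 .$$

The main theorem of Bärmann, Burlacu, Hager and Kutzer [3] states that their *crossing swords* scheme is a $(\sqrt5/2+4\sqrt5\,\varepsilon)$-approximation algorithm. For $\varepsilon=1/(16m)$ it uses $4m$ triangles, and they conjecture that this is optimal. Their bounds leave room for any gap between zero and about $0.026/\varepsilon$.

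**Contribution.** We determine the worst-case order of the gap. Let $\varphi=(1+\sqrt5)/2$, and let $\log^*t$ be the number of applications of $\log_2$ needed to bring $t$ to at most one. We prove the following for absolute constants $c_0,C>0$.

- *Lower bound (Theorem 3.5).* We have $\operatorname{gap}(\varepsilon)\ge c_0\log^*(1/\varepsilon)$ for $\varepsilon=\varphi^{-n}$ and all large integers $n$. The same holds for $\varepsilon=1/(16m)$ and a set of integers $m$ of density one. Thus no scheme stays within an additive constant of the area bound for all accuracies.
- *Matching construction (Theorem 3.10).* For every $\varepsilon\le1/8$ we construct a triangulation with at most $1/(2\sqrt5\,\varepsilon)+C\log^*(1/\varepsilon)$ triangles. This replaces the factor $\sqrt5/2$ by $1+O(\varepsilon\log^*(1/\varepsilon))$.

The lower bound cannot hold for all accuracies, since the gap stays bounded for $\varepsilon=\varphi^{-n}/4$ with $n$ odd. The obstruction is arithmetic: a small gap forces $1/(2\varepsilon)$ to be extremely close to a short signed sum of powers of $\varphi$. We do not optimize the constants.

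**Literature Review.** Pottmann et al. [10] found the optimal triangles for interpolation over the whole plane. Atariah, Rote and Wintraecken [1] and Burlacu, Hager and Hildebrand [5] treat non-interpolating approximations, also over the plane. For boxes, the closest work is [3]. The recent triangulation of Ploussard et al. [9] has $1/(4\varepsilon)$ triangles as well. Cutting a periodic tiling to size and repairing it along the boundary is standard in spline approximation, see for example [2]. Here it gives a gap of $O(\varepsilon^{-1/2})$, so we do not regard a ratio tending to one as new. We know of no earlier proof that the gap is unbounded. The question resembles that of the waste in packing unit squares into a large square [11].

Several of our tools have other origins. Empty rectangles in the golden lattice are studied in dispersion and piercing problems [6, 8]. Boshernitzan and Delecroix [4] prove a rigidity result for this lattice in connection with a packing problem for $|xy|$. Edges that span empty rectangles are familiar from veering triangulations [7], and our sweep is a geometric form of the Cartesian tree [12]. The lower bound borrows the Burgers vector from the theory of crystal dislocations and uses the classical duality of spanning trees in plane graphs.

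**Structure.** Section 2 fixes notation. Section 3.1 proves the lower bound, and Section 3.2 gives the construction. Section 3.3 compares the bounds with each other and with crossing swords. Section 4 concludes.

## 2 Piecewise Linear Interpolations and Admissible Triangulations

All boxes and rectangles are axis-parallel. Constants in $O(\cdot)$ are absolute.

**Definition 2.1** A *triangulation* $\mathcal T$ of a box is a finite set of nondegenerate triangles whose union is the box, and any two of which are disjoint or meet in a common vertex or edge. It is an *$\varepsilon$-triangulation* if the pwl. function that interpolates $F$ at its nodes deviates from $F$ by at most $\varepsilon$.

For a vector $e=(e_x,e_y)$ we write $Q(e)=e_xe_y$.

**Lemma 2.2** ([10]; [3, Lemma 3.1]) *The maximum error of the linear interpolation of $F$ on a triangle with edge vectors $e_1,e_2,e_3$ is $\frac14\max_i|Q(e_i)|$.*

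It is convenient to fix the tolerance and let the box grow.

**Definition 2.3** An edge $e$ is *admissible* if $|Q(e)|\le1$, and a triangulation is admissible if all its edges are. The *excess* of a triangulation $\mathcal T$ of a box of area $A$ is $|\mathcal T|-2A/\sqrt5$.

By Lemma 2.2, scaling the axes turns the $\varepsilon$-triangulations of a box $D$ into the admissible triangulations of any box of area $\operatorname{area}(D)/(4\varepsilon)$. Hence $\operatorname{gap}(\varepsilon)$ is the least excess of an admissible triangulation of a box of area

$$A=\frac1{4\varepsilon}.$$

All results carry over to $D$ when $\varepsilon$ is replaced by $\varepsilon/\operatorname{area}(D)$.

## 3 The Gap to the Area Bound over Box Domains

We treat the following form of the optimal triangulation problem.

**Problem 1** *Given $A>0$, find an admissible triangulation of $[0,A]\times[0,1]$ of least excess.*

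### 3.1 An Unbounded Lower Bound on the Gap

We first show that triangles of nearly maximal area have golden proportions. This allows us to round the edge vectors to powers of $\varphi$ so that only a few triangles fail to close up. A discrete Stokes formula then expresses $A$ in terms of these few triangles.

The *deficit* of a triangle is $d(T)=1-2\operatorname{area}(T)/\sqrt5$. The deficits in a triangulation sum to its excess.

**Lemma 3.1** (Nearly optimal triangles) *Let $T$ have admissible counterclockwise edge vectors $e_i=(x_i,y_i)$. Then $d:=d(T)\ge0$, and $|x_iy_j|\le3$ for all $i,j$. There is a constant $d_0>0$ such that, if $d\le d_0$, then all $|Q(e_i)|\ge0.9$ and, after a cyclic relabeling, some $s\in\{\pm1\}$ satisfies*

$$(Q(e_1),Q(e_2),Q(e_3))=s(1,1,-1)+O(d),\qquad \frac{x_2}{x_1}=-\varphi^{2s}+O(d),\qquad \frac{x_3}{x_1}=s\varphi^{s}+O(d),$$

*where each quantity has the sign of its main term.*

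**Proof** Put $q_i=Q(e_i)$ and $H=\det(e_1,e_2)^2=5(1-d)^2$. Since $x_1y_2+x_2y_1=q_3-q_1-q_2$, we have

$$H=q_1^2+q_2^2+q_3^2-2(q_1q_2+q_2q_3+q_3q_1),\qquad 2x_2y_1=q_3-q_1-q_2-\sqrt H. \tag{1}$$

Relabel and choose $s$ so that $a=sq_1\ge0$ and $b=sq_2\ge0$. If also $sq_3\ge0$, then $H\le\max_i q_i^2\le1$. Otherwise put $c=-sq_3$. As $(a-b)^2\le(1-a)+(1-b)$, we get

$$H=(a-b)^2+c^2+2c(a+b)\le2+a+b+c\le5.$$

Thus $d\ge0$, and (1) and its symmetric versions give $|x_iy_j|\le(3+\sqrt5)/2$.

For small $d$ only the second case occurs, and $H\ge5-10d$ yields $(1-a)+(1-b)+(1-c)\le10d$. By (1),

$$x_2/x_1=x_2y_1/q_1=-(3+s\sqrt5)/2+O(d).$$

Finally, $x_3=-x_1-x_2$. □

Until the end of the proof of Proposition 3.4, let $\mathcal T$ be an admissible triangulation of $[0,A]\times[0,1]$ with excess at most $K$, where $K\ge1$. For a function $u$ on edges, $\operatorname{osc}_Tu$ denotes its maximum minus its minimum over the edges of $T$.

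**Lemma 3.2** (Rounding) *There are weights $u_e,v_e\in[0,2]$ on the undirected edges, zero on the boundary, such that the vectors $\zeta(e)=(u_ee_x,v_ee_y)$ of the directed edges have the following properties.*

(a) *Each $\zeta(e)$ is zero or of the form $(\pm\varphi^k,\pm\varphi^{-k})$ with $k\in\mathbb Z$.*

(b) *All but $O(K)$ triangles are* regular, *which means that their counterclockwise edges satisfy $\zeta(e_1)+\zeta(e_2)+\zeta(e_3)=0$ and $\det(\zeta(e_1),\zeta(e_2))=\sqrt5$.*

(c) *$\sum_T(\operatorname{osc}_Tu+\operatorname{osc}_Tv)=O(K)$.*

**Proof** Choose $\vartheta\in[0,1)$ uniformly at random. If $e$ belongs to a triangle of deficit at most $d_0$, put

$$k(e)=\lfloor\log_\varphi|e_x|+\vartheta\rfloor,\qquad u_e=\frac{\varphi^{k(e)}}{|e_x|},\qquad v_e=\frac{\varphi^{-k(e)}}{|e_y|}=\frac1{u_e|Q(e)|}.$$

Then $1/\varphi\le u_e\le\varphi$ and $v_e\le\varphi/0.9<2$. All other edges get weight zero. These include the boundary edges, on which $Q=0$. Property (a) is clear.

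Let $d(T)\le d_0$ and $k=k(e_1)$. By Lemma 3.1, with probability $1-O(d(T))$ we have $k(e_2)=k+2s$ and $k(e_3)=k+s$. In that event the three vectors $\zeta(e_i)$ are the images of

$$(1,s),\qquad(-\varphi^{2s},-s\varphi^{-2s}),\qquad(s\varphi^s,-\varphi^{-s})$$

under $\pm\operatorname{diag}(\varphi^k,\varphi^{-k})$. Hence $T$ is regular, and both oscillations on $T$ are $O(d(T))$.

The expected number of triangles for which the event fails is $O(K)$, and at most $K/d_0$ triangles have deficit above $d_0$. Each such triangle contributes at most $4$ to the sum in (c). A suitable $\vartheta$ therefore gives (b) and (c). □

Let $B_T$ be the counterclockwise sum of $\zeta$ around $T$, its *Burgers vector*. It vanishes for regular triangles. We use the norm $\|(a,b)\|=\max(|a|/A,|b|)$, for which $|\det(z,z')|\le2A\|z\|\|z'\|$.

**Lemma 3.3** (Summation by parts)

(a) *The sum of $\zeta$ along any simple path has norm $O(K)$.*

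(b) *Let $\chi$ be a function on the nodes that changes by at most $1/R$ along each edge, and let $p_T$ be any vertex of $T$. Then $\|\sum_T\chi(p_T)B_T\|=O(K/R)$.*

**Proof** We treat first coordinates. The argument for second coordinates is the same.

(a) For a path with nodes $p_0,\dots,p_m$ and edges $e_1,\dots,e_m$, the sum equals

$$u_{e_m}x(p_m)-u_{e_1}x(p_0)+\sum_{0<i<m}x(p_i)(u_{e_i}-u_{e_{i+1}}).$$

Two edges at $p_i$ are joined by a fan of triangles, so $|u_{e_i}-u_{e_{i+1}}|\le\sum_{T\ni p_i}\operatorname{osc}_Tu$. Each triangle is counted at most three times, and Lemma 3.2(c) gives the bound $O(AK)$.

(b) For a vertex $p$ of $T$, let $\Delta_{T,p}$ be the $u$-weight of the counterclockwise edge of $T$ entering $p$ minus that of the edge leaving $p$. The first coordinate of $B_T$ is $\sum_{p\in T}x(p)\Delta_{T,p}$. Moreover $\sum_{T\ni p}\Delta_{T,p}=0$, because interior edges cancel and boundary edges have weight zero. The sum in question thus equals

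$$\sum_T\sum_{p\in T}(\chi(p_T)-\chi(p))\,x(p)\,\Delta_{T,p}=O(AK/R).\qquad\square$$

**Proposition 3.4** (Arithmetic obstruction) *There is an absolute constant $C_1\ge1$ with the following property. For every sequence $K\le r_0<r_1<\cdots$ there are an index $i\le C_1K$ and a sum $S$ of at most $C_1r_i^3$ terms $\pm\varphi^j$, with $j\in\mathbb Z$ and $\varphi^j\le4A$, such that*

$$|2A-S|\le C_1\left(K+\frac{AK^3}{r_{i+1}}\right).$$

**Proof** Every determinant $\det(\zeta(e),\zeta(e'))$ is a sum of at most two terms of the permitted kind. It therefore suffices to approximate $2A$ by a signed sum of $O(r_i^3)$ such determinants.

*Step 1: Clusters.* Let $W$ be the set of vertices of irregular triangles. It has $O(K)$ elements. It contains all boundary nodes, since a triangle with a boundary edge is irregular.

Link two elements of $W$ if their graph distance in $\mathcal T$ is at most $r$, and call the resulting components *$r$-clusters*. Clusters can only merge as $r$ grows. So for some $i<|W|$ they are the same for $r=r_i$ and for $R=r_{i+1}$. Fix this $i$. Distinct clusters are then at distance greater than $R$.

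The vertices of an irregular triangle $T$ lie in a single cluster $G$, and we write $T\in G$. The function $\chi=\max(0,1-\operatorname{dist}(\cdot,G)/R)$ is one on $G$ and zero on all other clusters. Lemma 3.3(b) gives

$$\Big\|\sum_{T\in G}B_T\Big\|=O(K/R). \tag{2}$$

*Step 2: A potential.* Fewer than $|W|$ paths of length at most $r$ suffice to connect every cluster internally. Start with the boundary cycle minus one edge, and add the edges of these paths whenever they create no cycle. Extend this forest to a spanning tree. Any two nodes of one cluster are then joined by a tree path with $O(Kr)$ edges.

Let $Z(p)$ be the sum of $\zeta$ along the tree path from a fixed corner to $p$. By Lemma 3.3(a), $\|Z(p)\|=O(K)$. For each directed edge $ab$ put

$$\rho(ab)=\zeta(ab)-Z(b)+Z(a).$$

This vanishes on tree edges and on boundary edges, and its counterclockwise sum around $T$ is $B_T$.

*Step 3: An area identity.* Number the nodes. For a triangle $T$ with vertices $a<b<c$, let $o_T=1$ if this order is counterclockwise and $o_T=-1$ otherwise. For every edge $ab$ with $a<b$ define

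$$g(ab)=\det(Z(a),\zeta(ab))+\det(Z(b),\rho(ab)).$$

Expanding, we obtain

$$g(ab)+g(bc)-g(ac)=o_T\det(Z(a)+Z(c),B_T)+\det(\zeta(ab),\zeta(bc))-\det(\rho(ab),\rho(bc)).$$

Multiply by $o_T$ and sum over $T$. On the left, interior edges cancel and $g$ vanishes on the boundary. Hence

$$\sum_To_T\det(\zeta(ab),\zeta(bc))=\sum_To_T\det(\rho(ab),\rho(bc))-\sum_T\det(Z(a)+Z(c),B_T). \tag{3}$$

A regular triangle contributes $\sqrt5$ to the left side of (3). An irregular one contributes $O(1)$ by Lemma 3.1. The left side is therefore $\sqrt5\,|\mathcal T|+O(K)=2A+O(K)$.

*Step 4: The first sum on the right.* Join two triangles if $\rho\ne0$ on their common edge. This graph is a forest, because a cycle in it would separate nodes of $\mathcal T$ without crossing the spanning tree. A triangle of degree one has $B_T\ne0$ and is irregular. So the forest has $O(K)$ leaves, and hence $O(K)$ triangles of degree three.

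On a regular triangle of degree at most two, the values of $\rho$ are $0,z,-z$ for some vector $z$, so its contribution is zero. Only $O(K)$ triangles therefore contribute.

For a non-tree edge $e$, the vector $\rho(e)$ is, up to sign, the sum of the $B_T$ inside the cycle that $e$ closes with the tree. It is thus a sum of $O(K)$ values of $\zeta$. The first sum consequently expands into $O(K^3)$ determinants.

*Step 5: The second sum on the right.* Choose a node $p_G$ in each cluster. For $T\in G$, replace $Z(a)+Z(c)$ by $Z(a)+Z(c)-2Z(p_G)$. By (2), this changes the sum by $O(AK^2/R)$ per cluster, and by $O(AK^3/R)$ in total. Each new vector is a sum of $O(Kr)$ values of $\zeta$, so the modified sum expands into $O(K^2r)$ determinants. Since $K\le r$, the claim follows. □

It remains to show that such approximations are rare.

**Theorem 3.5** *There is a constant $c_0>0$ such that $\operatorname{gap}(\varepsilon)\ge c_0\log^*(1/\varepsilon)$ holds*

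(a) *for $\varepsilon=\varphi^{-n}$ and all sufficiently large integers $n$;*

(b) *for $\varepsilon=1/(16m)$ and all but $o(M)$ of the integers $m\in[1,M]$, as $M\to\infty$. For real $m\in[1,M]$, the exceptions have measure $o(M)$.*

**Proof** Let $M$ be large and $A\in[M,2M]$. Put

$$K=r_0=\frac{\log^*M}{4C_1},\qquad r_{i+1}=\varphi^{r_i^4}.$$

For large $r$ we have $r+1\le\varphi^{r^4}\le2^{2^r}$. Hence for $i\le C_1K$,

$$\log^*r_{i+1}\le\log^*K+2i+2<\log^*M,$$

and so $r_{i+1}\le M$.

Call $A$ *exceptional* if Problem 1 has a solution of excess at most $K$. For such $A$, Proposition 3.4 provides some $r=r_i\ge K$ with $\varphi^{r^4}\le M$ and a sum $S$ of at most $q=\lceil C_1r^3\rceil$ terms such that

$$|2A-S|=O\big(Mr^3\varphi^{-r^4}\big). \tag{4}$$

Every other $A\in[M,2M]$ satisfies the asserted bound with $c_0=1/(8C_1)$.

(a) Suppose that $A=M=\varphi^n/4$ is exceptional. Then $S'=\varphi^{-n}S$ is a sum of at most $q$ terms $\pm\varphi^{-j}$ with $j\ge0$, and (4) gives

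$$|1-2S'|=O\big(r^3\varphi^{-r^4}\big).$$

Let $b=\lceil\log_\varphi(12q^2)\rceil$. For some $l\in\{0,b,\dots,qb\}$, no exponent $j$ lies in $(l,l+b]$. Let $S''$ be the sum of the terms with $j\le l$.

The element $1-2S''$ of $\mathbb Z[\varphi]$ is nonzero, because $1/2\notin\mathbb Z[\varphi]$. Its algebraic conjugate has absolute value at most $3q\varphi^l$, and the product of the two is a nonzero integer. Hence $|1-2S''|\ge\varphi^{-l}/(3q)$. On the other hand, $2|S'-S''|\le2q\varphi^{-l-b}\le\varphi^{-l}/(6q)$. It follows that

$$|1-2S'|\ge\frac{\varphi^{-qb}}{6q}=\exp(-O(r^3\log r)).$$

This is a contradiction once $K$ is large.

(b) Delete from $S$ all terms of absolute value below $M\varphi^{-r^4}$. Estimate (4) remains valid. Each remaining term has $O(r^4)$ possible values, so there are $\exp(O(r^3\log r))$ possible sums. The exceptional $A\in[M,2M]$ therefore have measure at most

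$$M\sum_{i\ge0}\exp\big(O(r_i^3\log r_i)\big)\,\varphi^{-r_i^4}=o(M),$$

since $r_0\to\infty$. The same estimate counts the exceptional integers, because $M\varphi^{-r^4}\ge1$ in (4). Summing over dyadic ranges and setting $A=4m$ proves (b). □

### 3.2 Golden Blocks: A Matching Approximation Algorithm

A *block of area $A$* is an admissible triangulation of $[0,A]\times[0,1]$ in which each vertical side is a single edge. When blocks are placed side by side, their areas and their excesses add. A block may also be compressed horizontally, or extended by two-triangle blocks of area at most one. Changing its area by $O(1)$ thus costs $O(1)$ in excess.

We build blocks from the golden lattice

$$\Lambda=\{(\lambda,\lambda'):\lambda\in\mathbb Z[\varphi]\},\qquad \omega_k=(\varphi^k,(-\varphi)^{-k})\in\Lambda,$$

where $\lambda'$ is the algebraic conjugate of $\lambda$. We write $\Box(p,p')$ for the open rectangle with opposite corners $p$ and $p'$.

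**Lemma 3.6** (Golden lattice)

(a) *For $z\in\Lambda\setminus\{0\}$, either $|Q(z)|=1$ or $|Q(z)|\ge3$. A rectangle of area $\alpha$ contains $O(1+\alpha)$ lattice points.*

(b) *A rectangle of area $\alpha$ whose height is a power of $\varphi$ contains $\alpha/\sqrt5+O(1)$ lattice points. Hence there is a constant $C_0$ such that every open rectangle of area at least $C_0$ meets $\Lambda$.*

(c) *Let $a,p\in\Lambda$ be distinct, let $c$ lie in the closure of $\Box(a,p)$, and suppose that $\Box(c,p)\cap\Lambda=\emptyset$. If $\xi=|p_x-a_x|$ satisfies $3|c_x-a_x|\le\xi$ and $\xi|c_y-a_y|\le1$, then $|Q(p-c)|\le1$.*

We call $a$ an *anchor* for $c$. The two inequalities in (c) are automatic when $c=a$.

**Proof** (a) The norm $m^2+mn-n^2$ of $m+n\varphi\ne0$ is a nonzero integer, and it is even only if $m$ and $n$ both are. A rectangle of area less than one therefore contains at most one lattice point.

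(b) The lattice lies on the lines $x-y=\sqrt5\,i$, $i\in\mathbb Z$. Each line carries exactly one lattice point in any half-open horizontal strip of height one. This settles height one. For other powers of $\varphi$, apply the lattice automorphism $(x,y)\mapsto(\varphi x,-y/\varphi)$.

(c) Using a translation, this automorphism and $z\mapsto-z$, we may assume $a=0$ and $p_x,p_y>0$. If $Q(p)=1$, we are done. Otherwise $Q(p)\ge3>\varphi^2$. Choose $j$ with $\xi/\varphi^2\le\varphi^{2j}<\xi$. Then $c_x<\varphi^{2j}<p_x$ and $c_y\le1/\xi<\varphi^{-2j}<p_y$. So $\omega_{2j}\in\Box(c,p)$, a contradiction. □

Let $P$ be a nonempty finite set in the interior of a box, with distinct abscissas and distinct heights. Its *sweep triangulation* is defined as follows. Begin with the bottom side as a chain, and process the points by increasing height. Each new point $p$ lies above a unique chain edge $ab$. Add the triangle $abp$, and replace $ab$ in the chain by the *lower edges* $ap$ and $pb$. Carry out the same procedure downward from the top side, creating *upper edges*. Finally, add one triangle at each vertical side.

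**Lemma 3.7** (Sweep) *This procedure yields a triangulation with $2|P|+2$ triangles. Every point of $P$ whose abscissa is strictly between those of the ends of a lower (upper) edge is higher (lower) than both ends.*

*Suppose the corners are moved to those of another box, and $P$ to its interior, preserving the horizontal order and the sign of the height difference on every edge. Then the same triangles triangulate the new box.*

**Proof** Each step adds the triangle between two successive $x$-monotone chains. Both sweeps end with the path through $P$ in horizontal order, extended to the respective corners. Only the two side triangles then remain uncovered. Any point horizontally between the ends of a new edge has not yet been processed, which gives the second claim. After the points are moved, each $p$ is still horizontally between $a$ and $b$, and above (or below) both. So the same sequence of steps can be carried out. □

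**Lemma 3.8** (Repair) *Suppose a triangulation of a box has $|Q(e)|=O(1)$ on all edges, and has $O(1)$ inadmissible edges. Then there is an admissible triangulation with the same boundary edges and $O(1)$ additional triangles.*

**Proof** Fix a constant integer $k\ge2$ with $k^2>\max_e|Q(e)|$. Divide each triangle that has an inadmissible edge regularly into $k^2$ congruent triangles. All their edges have $|Q|<1$.

If this divides an admissible side $ab$ of the triangle, move the $k-1$ division points slightly into the triangle, onto a strictly convex arc from $a$ to $b$. Triangulate the convex polygon formed by $a$, $b$ and these points with diagonals. Each diagonal is close to $(j/k)(b-a)$ for some $j<k$. For a small enough displacement, all new edges therefore have $|Q|<1$.

Admissible edges of the original triangulation remain undivided, and inadmissible ones are divided identically from both sides. So the result is a triangulation. □

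The next proposition is the main step. We remove a thin strip from the right part of a lattice box, and stretch that part back to full height. An *odd power* means a number $\varphi^n$ with $n$ an odd integer.

**Proposition 3.9** (Adjustable blocks) *There is a constant $\kappa_0\ge1$ such that, for every odd power $L=\varphi^n$ and every $s$ with $\kappa_0\le s\le L/\kappa_0$, one can construct a block of excess $O(1)$ and area $L-s'$, where*

$$0\le s-s'\le4s\,e^{-L/(4s)}.$$

**Proof** We take $\kappa_0$ sufficiently large. No implied constant below depends on it.

*Step 1: Parameters.* Choose $\delta=\varphi^{-k}$ with $k$ even such that $L/4\le s/\delta<\varphi^2L/4$. Then $\omega_k=(1/\delta,\delta)$ and $\omega_n=(L,-1/L)$. Put $w=1-\delta$ and $\ell=Le^{-1/\delta}+4C_0/\delta$. By Lemma 3.6(b), there is $z=(h,\eta)\in\Lambda$ with

$$L-s/\delta<h<L-s/\delta+\ell,\qquad C_0/\ell<\eta<2C_0/\ell .$$

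These choices give

$$\frac L5\le h\le\frac{4L}5,\qquad 2\eta\le\delta\le\frac4{\kappa_0},\qquad \frac1\delta\le\frac L{\kappa_0},\qquad \eta L\le2C_0e^{1/\delta}. \tag{5}$$

The number $s_0=\delta(L-h)$ satisfies $0\le s-s_0\le\delta\ell\le4se^{-L/(4s)}+4C_0$. Since areas can be adjusted by $O(1)$, it suffices to find a block of area $L-s_0+O(1)$ and excess $O(1)$.

*Step 2: Points.* We define a set $P$ in $[1,L]\times[0,1]$.

- The *left points* are the lattice points in $(1,h)\times(0,1)$.
- The *right points* have model coordinates $(x,t)$. These run through the lattice points in $[h,L)\times(0,w)$ and the one extra pair $(h+1,w-\eta)$.

A right point is *low* if $t<w/2$ and *high* otherwise. We place it at height $y=t$ if it is low, and at $y=t+\delta$ if it is high. The extra point is thus $z^*=(h+1,1-\eta)$. The corners of the box count as left or right nodes, the right ones having $t=0$ and $t=w$.

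By Lemma 3.6(a), the abscissas in $P$ are distinct, and $z,z^*$ are the first two right points. The heights are distinct too, because they are heights of distinct lattice points: for a high lattice point take $(x,t)+\omega_k$, and for $z^*$ take $\omega_0-z$. Lemma 3.6(b), applied with heights $1$ and $\delta$, gives

$$|P|=(L-s_0)/\sqrt5+O(1). \tag{6}$$

We also need the following property.

(E) *If $I\subset(1,L)$ is an open interval, $0<b\le1$, and $I\times(0,b)$ or $I\times(1-b,1)$ misses $P$, then $|I|\,b=O(1)$.*

To see this, replace $b$ by $b/3$, and $I$ by its longer part on one side of $h$. The resulting rectangle misses $\Lambda$ or $\Lambda+(0,\delta)$, so Lemma 3.6(b) applies.

Take the sweep triangulation of $P$. From now on we ignore the four sides, on which $Q$ always vanishes. By (E), an edge with end heights $y,y'$ satisfies

$$|\Delta x|\max(y,y')=O(1)\ \text{ if lower},\qquad |\Delta x|\max(1-y,1-y')=O(1)\ \text{ if upper}. \tag{7}$$

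*Step 3: Model products.* Put $\pi(e)=|\Delta x\,\Delta t|$ if both ends of $e$ are right nodes, and $\pi(e)=|\Delta x\,\Delta y|$ otherwise. We claim that $\pi(e)\le1$ for all but $O(1)$ edges.

Call $z^*$ and the corners *special*, and first consider an edge without special ends. Suppose its ends are both left, or both right, or one is left and the other is $z$. Then they span a lattice-free rectangle in the relevant coordinates, and Lemma 3.6(c) applies.

Otherwise the edge joins a left point $p$ to a right point $p'$ beyond $z^*$. If it is a lower edge, both ends are lower than $z$, and the same argument works. If it is an upper edge, both ends are higher than $1-\eta$, and $p''=p'+(1/\delta,0)$ is a lattice point. The rectangle $\Box(p,p'')$ is lattice-free, for the following reasons.

- A lattice point in it with $x<h$ would be a point of $P$ in $\Box(p,p')$.
- One with $x>h+1+1/\delta$ would give such a point after a shift by $(-1/\delta,0)$.
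- Any other would differ from $z+\omega_0$ by a nonzero lattice vector with $|Q|<2\eta/\delta\le1$.

Hence $\pi(e)\le|Q(p''-p)|\le1$.

Now consider the edges at a special node $c$, and write $\lambda=|\Delta x|$. By (7), for any $\lambda_0>0$ the other ends of the edges with $\lambda_0\le\lambda\le2\lambda_0$ lie in two rectangles of area $O(1)$. By Lemma 3.6(a) there are $O(1)$ such edges, and likewise $O(1)$ with $\lambda\le10$. At $z^*$, (7) also gives $\lambda=O(1)$ for lower edges and $\lambda=O(1/\eta)$ for upper edges. We may therefore disregard

- all edges at $c$ with $\lambda\le10$, with $\frac1{10\delta}\le\lambda\le\frac{10}\delta$, or with $\lambda\ge L/10$;
- at $z^*$, also the lower edges, the edges with $\lambda\ge1/(10\eta)$, and the two upper edges that lead to higher nodes.

A remaining edge joins $c$ to a non-special point $p$. If $c$ is a corner, then $p$ is on the same side as $c$. If $c=z^*$, then $p$ is lower than $c$. Use coordinates $(x,y)$ if $p$ is left and $(x,t)$ if $p$ is right. Then $\Box(c,p)$ is lattice-free, and Lemma 3.6(c) applies with the following anchors.

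| Node $c$ | Case | Anchor | Horizontal and vertical distance to $c$ |
|---|---|---|---|
| $(1,0)$ | all | $0$ | $1,\ 0$ |
| $(1,1)$ | all | $\omega_0$ | $0,\ 0$ |
| $(L,0)$ | all | $\omega_n$ | $0,\ 1/L$ |
| $(L,w)$ | $\lambda<1/(10\delta)$ | $\omega_n+\omega_0$ | $1,\ \delta-1/L$ |
| $z^*$ | $p$ left | $z+\omega_0$ | $0,\ 2\eta$ |
| $z^*$ | $p$ right, $\lambda<1/(10\delta)$ | $z+\omega_0$ | $0,\ \delta+2\eta$ |
| $z^*$ | $p$ right, $\lambda>10/\delta$ | $z+\omega_0-\omega_k$ | $1/\delta,\ 2\eta$ |

The missing case, $c=(L,w)$ with $\lambda>10/\delta$, cannot occur. Indeed, $\omega_n+\omega_0-\omega_k=(L+1-1/\delta,\,w-1/L)$ is the highest right lattice point by Lemma 3.6(a). It would lie horizontally between $p$ and $c$, contrary to Lemma 3.7. This proves the claim.

*Step 4: Deformation.* For a right node $p$, let $\sigma(p)$ and $\tau(p)$ be the minima of $y$ and of $1-y$ over all right nodes with abscissa at most that of $p$. Define new heights by

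$$Y=y\ \ \text{(left)},\qquad Y=\frac{y-\delta\sigma}{w}\ \ \text{(low)},\qquad 1-Y=\frac{1-y-\delta\tau}{w}\ \ \text{(high)}.$$

Low nodes have $y\le Y\le y/w$, and high nodes have $1-y\le1-Y\le(1-y)/w$. So interior points keep heights in $(0,1)$, corners keep their heights, and all nodes satisfy

$$Y\le2y,\qquad 1-Y\le2(1-y). \tag{8}$$

Put $\mu(x)=1/\max(1/\eta,\,x-h)$. We have $\sigma\le\eta$ at low nodes because of $z$, and $\tau\le\eta$ at high nodes because of $z^*$. Together with (E) for $I=(h,x)$, this shows that all right nodes satisfy

$$|wY-t|=O(\delta\mu(x)). \tag{9}$$

Define new abscissas by $X(x)=x$ for $x\le h$ and by

$$X(x)=h+\int_h^x\frac{w}{1+\Gamma\delta\mu(\xi)}\,d\xi\qquad\text{for }x>h,$$

where $\Gamma>0$ is an absolute constant chosen below. We show that every edge keeps the sign of its height difference and satisfies $|\Delta X\,\Delta Y|\le\pi(e)$. Edges between left nodes do not move. Three cases remain.

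*One end is left and one is right.* The right end is $z$ or $z^*$, or it is lower than all preceding right points, or it is higher than all of them. In each case it is low with $\sigma=y$ or high with $\tau=1-y$. Thus $Y=y$ at both ends, while $|\Delta X|\le|\Delta x|$.

*A lower edge has two low ends, or an upper edge has two high ends.* By symmetry, consider a lower edge from $p$ to $p'$, with $p$ to the left of $p'$. Lemma 3.7 gives $\sigma(p')=\min(\sigma(p),t')$. Since $\sigma(p)\le t$, we get $0\le\Delta\sigma/\Delta t\le1$. Hence $1\le\Delta Y/\Delta t\le1/w$, while $|\Delta X|\le w|\Delta x|$.

*Any other edge between right nodes.* Here (7) gives $|\Delta x|=O(1)$, so at most one end is special. By Lemma 3.6(a), $|\Delta t|$ is bounded below by a positive constant. If an end is special, we apply that lemma to $z+\omega_0$, $\omega_n$ or $\omega_n+\omega_0$ in its place, which changes $x$ by at most $1$ and $t$ by at most $2\delta$.

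Let $x$ be the smaller abscissa of the edge. Then (9) yields

$$w\,\Delta Y=\Delta t\,\big(1+O(\delta\mu(x))\big),$$

so the sign is preserved. The function $1/\mu$ is $1$-Lipschitz and at least $1/\eta$, so $\mu\ge\mu(x)/2$ along the edge. Taking $\Gamma$ to be twice the last implied constant gives $|\Delta X\,\Delta Y|\le\pi(e)$.

*Step 5: Counting.* By Lemma 3.7, the moved triangles triangulate a box of height one. By (5), its width is

$$X(L)-1=h-1+w(L-h)+O\big(\delta\ln(2+\eta L)\big)=L-s_0+O(1).$$

All edges have $|\Delta X\,\Delta Y|=O(1)$ by (7) and (8). Only $O(1)$ are inadmissible, by Steps 3 and 4. Lemma 3.8 and (6) now give a block with $2(L-s_0)/\sqrt5+O(1)$ triangles. □

Taking $s=\kappa_0$ and adjusting the area shows that every positive area within $O(1)$ of an odd power has a block of excess $O(1)$. For bounded areas this is trivial. We call these *basic blocks*.

Fix a constant $\kappa_1\ge\max(8,2\kappa_0)$ such that $e^{\kappa/8}/21\ge8\cdot2^{\kappa/8}$ for all $\kappa\ge\kappa_1$. Let $[a]$ denote the largest odd power that does not exceed $a$.

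---

**Algorithm 1: Golden blocks**

**Input:** An area $A\ge2$. **Output:** A block of area $A$.

1. Set $L=[A]$, $L_0=[L/\kappa_1]$, $j=\lceil(A-L)/L_0\rceil$ and $s=L+jL_0-A$. Place $j$ basic blocks of area $L_0$ side by side.
2. While $s\ge\kappa_0$:
   - Set $L'=[s]$, and apply Proposition 3.9 to $L$ and $s+L'$.
   - Append the resulting block, of area $L-s'$.
   - Replace $(L,s)$ by $(L',\,s+L'-s')$.
3. Append a basic block of area $L-s$.

---

**Theorem 3.10** *For $0<\varepsilon\le1/8$, Algorithm 1 with $A=1/(4\varepsilon)$ yields, after scaling, an $\varepsilon$-triangulation of the unit box with at most*

$$\frac1{2\sqrt5\,\varepsilon}+C\log^*(1/\varepsilon)$$

*triangles, where $C$ is an absolute constant. Its approximation ratio is thus $1+O(\varepsilon\log^*(1/\varepsilon))$. Moreover, $\operatorname{gap}(\varphi^{-n}/4)=O(1)$ for odd $n\ge1$.*

**Proof** Line 1 places $O(1)$ blocks. We show that afterwards the uncovered area is always $L-s$, with $0\le s\le L/\kappa_1$. This holds after line 1.

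In a pass of the loop, $\kappa_0\le s+L'\le2s\le L/\kappa_0$, so Proposition 3.9 applies. The new value $\tilde s=s+L'-s'$ satisfies $L-s=(L-s')+(L'-\tilde s)$. With $\kappa=L/s$, we also have $0\le\tilde s\le8se^{-\kappa/8}$ and $L'>s/\varphi^2$. So either $\tilde s=0$ or

$$\frac{L'}{\tilde s}\ge\frac{e^{\kappa/8}}{21}\ge8\cdot2^{\kappa/8}\ge\kappa .$$

The invariant is preserved, and each pass replaces $\kappa/8$ by at least $2^{\kappa/8}$. While the loop runs we have $\kappa\le A$, so there are at most $\log^*A+O(1)$ passes. Each block has excess $O(1)$, which proves the bound.

The ratio follows from the area bound. The last assertion follows from the existence of a basic block of area $\varphi^n$. □

### 3.3 Comparison of the Bounds and Schemes

Theorems 3.5 and 3.10 together determine the order of the gap.

**Corollary 3.11** (Exact order) *We have*

$$N(\varepsilon)=\frac1{2\sqrt5\,\varepsilon}+\Theta\big(\log^*(1/\varepsilon)\big)$$

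*for $\varepsilon=\varphi^{-n}$ as $n\to\infty$, and for $\varepsilon=1/(16m)$ as $m\to\infty$ in a set of integers of density one. Furthermore, $\sup_{\varepsilon\le\varepsilon'\le1/8}\operatorname{gap}(\varepsilon')=\Theta(\log^*(1/\varepsilon))$ as $\varepsilon\to0$.*

Along these accuracies, even the excess of Algorithm 1 is optimal up to a constant factor. The excess of crossing swords grows linearly in $1/\varepsilon$, and a small lattice example already improves on that scheme.

**Corollary 3.12** (Crossing swords is not optimal) *We have $N(1/(16m))<4m$ for all sufficiently large $m$, and also for $m=11$. Hence Conjecture 3.15 of [3] is false.*

**Proof** For large $m$, apply Theorem 3.10.

For $m=11$, let $L=\varphi^8$ and consider the box $[1,L]\times[1/L,1]$, of area $L+1/L-2=45$. Its interior lattice points lie on the lines $x-y=\sqrt5\,i$ with $0<i<21$, at most one on each line. Their sweep triangulation therefore has at most $42$ triangles.

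Edges between lattice points, including the corners $\omega_0$ and $\omega_8$, are admissible by Lemma 3.6(c). At the corner $(1,1/L)$, the anchor $0$ covers every interior neighbor with $x\ge3$. The only interior lattice point with $x<3$ is $\omega_2$, and its edge to this corner has $|Q|\le Q(\omega_2)=1$. The same argument applies to the opposite corner, by the reflection $p\mapsto\omega_0+\omega_8-p$.

Thus $N(1/176)\le N(1/180)\le42<44$. □

## 4 Conclusion

Optimal triangulations for interpolating $xy$ over a box exceed the area bound by $\Theta(\log^*(1/\varepsilon))$ triangles, both in the worst case and for almost all accuracies in the sense of density. The gap depends on the arithmetic of $\varepsilon$: for odd $n$, it tends to infinity along $\varphi^{-n}$ and stays bounded along $\varphi^{-n}/4$.

Our estimates are asymptotic, and we do not claim that Algorithm 1 improves on crossing swords at coarse accuracies. It remains open to find the best constants and to determine the order of the gap for every individual accuracy. The lower bound uses both interpolation at the nodes and the face-to-face property. It would be interesting to know whether a similar obstruction exists without them.
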